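# A short proof of the moment formulas for unlabelled ranked Kingman trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabelled ranked binary trees record the order of branching in a genealogy and can be encoded by triangular integer matrices, called **F**-matrices. Samyak and Palacios (2021) characterized these matrices by linear inequalities, and their main distributional theorem gives the means, variances and covariances of the entries under the Kingman/Yule model. Its proof requires several pages of case-by-case calculation. We write every entry as a count of empty boxes in a single occupancy scheme with independent throws. One telescoping product then gives the means, and one count of pairs gives all variances and covariances. The resulting formula replaces the four covariance cases of the 2021 statement, two of which are false as printed. We also give a short proof of the characterization by inequalities.

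**Keywords:** Coalescent; **F**-matrices; Occupancy; Ranked tree shapes; Yule model.

## 1 Introduction

Evolutionary trees inferred from different patients, locations or time periods usually have no leaves in common. They can still be compared if the leaf labels are discarded and only the shape and the order of branching are kept. Kim et al. (2020) encoded such trees by **F**-matrices and used matrix norms as distances between them. For the Euclidean norm, the Fréchet mean of a tree distribution depends only on the expected **F**-matrix, while the fluctuations of a sample average are governed by the covariances of the entries.

Samyak and Palacios (2021, Theorem 8) studied these moments under the Kingman/Yule model. They find the mean from the distribution of an auxiliary matrix. For second moments within a row they follow Janson and Kersting (2011, Proposition 6), who track indicators of external branches backwards in time. Entries in different rows need a second family of indicators and three further calculations. More recently, Fallesen et al. (2026) obtained moments of all orders for a wider class of coalescent models. Their phase-type expressions involve matrices whose size grows exponentially with the number of leaves.

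In this article we keep the indicator method of Janson and Kersting, but run time forwards and let one daughter of each branch inherit its label. An entry of the matrix then depends only on the independent choices made during one interval of steps. Two entries interact only where their intervals overlap, so it no longer matters whether they share a row, a column or neither. The whole covariance tensor takes about as much work as a single row did before, and no earlier result on these trees is assumed.

Section 2 fixes notation and states the characterization of **F**-matrices. Section 3 gives the occupancy representation and the moment theorem, and compares the theorem with its 2021 form. Section 4 discusses the scope of the method. The two theorems are proved in the appendices. All references to Samyak and Palacios concern the arXiv version of June 2021; we have not checked the formulas in the journal version.

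## 2 Preliminaries

A *ranked tree shape* with $n\ge2$ leaves is a rooted binary tree with unlabelled leaves whose internal nodes carry the ranks $1,\dots,n-1$, increasing away from the root. Let $\mathcal T_n$ be the set of these trees. We picture the tree growing from one initial branch, with node $k$ being the bifurcation at *step* $k$. Thus $j+1$ branches are present after step $j$. We write $(j,i]=\{j+1,\dots,i\}$.

For $1\le j\le i\le n-1$, let $F_{ij}$ be the number of branches present after step $j$ that do not bifurcate at any step in $(j,i]$. With zeros above the diagonal, these numbers form the **F**-*matrix* of the tree.

**Theorem 1** (Samyak and Palacios, 2021, Theorem 1). The map from a tree to its **F**-matrix is a bijection from $\mathcal T_n$ onto the set $\mathcal F_n$ of lower triangular $(n-1)\times(n-1)$ matrices of non-negative integers such that:

1. $F_{ii}=i+1$ for $i\ge1$, and $F_{i,i-1}=i-1$ for $i\ge2$.

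2. $\max\{0,F_{i-1,1}-1\}\le F_{i1}\le F_{i-1,1}$ for $i\ge3$.

3. For $2\le j\le i-2$,
$$
\begin{gathered}
\max\{0,F_{i,j-1}\}\le F_{ij},\qquad F_{i-1,j}-1\le F_{ij}\le F_{i-1,j},\\
F_{i,j-1}+F_{i-1,j}-F_{i-1,j-1}-1\le F_{ij}\le F_{i,j-1}+F_{i-1,j}-F_{i-1,j-1}.
\end{gathered}
$$

Appendix A contains a short proof. The moment calculation does not use this theorem.

A *planar* ranked tree also distinguishes the left and right daughters of each node. Let $L_k$ and $R_k$ be the numbers of internal nodes in the two subtrees below node $k$. The Blum–François model with $\beta=0$ gives a planar ranked tree the probability
$$
\prod_{k=1}^{n-1}\frac{L_k!\,R_k!}{(L_k+R_k+1)!}=\frac1{(n-1)!},
$$
where the denominator at each non-root node has cancelled against a factorial in the numerator at its parent. So the planar tree is uniform. Forgetting left and right gives the *Kingman/Yule distribution* on $\mathcal T_n$.

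## 3 Results

### 3.1 An occupancy representation

The labelling below is the classical one that turns a Yule process into a random recursive tree.

**Proposition 2.** Under the Kingman/Yule distribution, the **F**-matrix can be realized as
$$
F_{ij}=\sum_{s=1}^{j+1}\mathbf 1\{U_k\ne s\text{ for all }k\in(j,i]\},\qquad 1\le j\le i\le n-1, \tag{1}
$$
where $U_1,\dots,U_{n-1}$ are independent and $U_k$ is uniform on $\{1,\dots,k\}$.

*Proof.* Take a uniform planar ranked tree and give its initial branch the label $1$. When a branch bifurcates at step $k$, pass its label to the left daughter and give the right daughter the label $k+1$. The branches present just before step $k$ then have labels $1,\dots,k$. Let $U_k$ be the label of the one that bifurcates.

Every sequence with $1\le U_k\le k$ describes the growth of exactly one planar ranked tree, so the $U_k$ are independent and uniform. The branch that has label $s$ after step $j$ bifurcates at the first $k>j$ with $U_k=s$, if there is one. This gives (1). $\square$

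In other words, if ball $k$ is thrown into box $U_k$, then $F_{ij}$ counts the boxes among $1,\dots,j+1$ missed by balls $j+1,\dots,i$.

### 3.2 Moments of the Kingman F-matrix

**Theorem 3.** Let $F$ be the **F**-matrix of a Kingman/Yule tree with $n$ leaves. For entries on or below the diagonal, the following hold.

1. The law of row $i$, and indeed the joint law of the first $i$ rows, is the same for all $n>i$.

2. $\displaystyle \mathbb E[F_{ij}]=\frac{j(j+1)}{i}$.

3. The entry $F_{11}$ is constant, and for $i\ge2$,
$$
\operatorname{Var}[F_{ij}]=\frac{j(j+1)(i-j)(i-j-1)}{i^2(i-1)}.
$$

4. Given two positions $(i_1,j_1)$ and $(i_2,j_2)$, let $a\le b$ be their column indices and $c\le d$ their row indices, each pair sorted separately. If $b\ge c$, the two entries are independent. If $b<c$, then
$$
\operatorname{Cov}[F_{i_1j_1},F_{i_2j_2}]=\frac{a(a+1)(c-b)(c-b-1)}{d\,c\,(c-1)}. \tag{2}
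$$

Appendix B derives all four parts from (1).

For example, when $n=5$ the non-constant entries $(F_{31},F_{41},F_{42})$ have mean $(2/3,1/2,3/2)$ and covariance matrix
$$
\begin{pmatrix}2/9&1/6&0\\ 1/6&1/4&1/12\\ 0&1/12&1/4\end{pmatrix}.
$$
This agrees with the phase-type computation of Fallesen et al. (2026, Section 5.3).

### 3.3 Comparison with the earlier formulas

Theorem 3 covers every entry and pair of entries treated in Theorem 8 of Samyak and Palacios (2021), and its first two parts give theirs. The second moments compare as follows.

**Variance.** Their appendix obtains
$$
\frac{j^2(j+1)^2}{i^2(i-1)}+\frac{j(j+1)(i-2j-1)}{i(i-1)};
$$
the factor $j^2$ is misprinted in their statement. This equals part 3, since $j(j+1)+i(i-2j-1)=(i-j)(i-j-1)$.

**Same row.** Their first covariance case is (2) with $c=d$, by the identity
$$
(b+1)(b+2)+(d+1)(d-2b-2)=(d-b)(d-b-1).
$$
Here their $j_2(j_2+2)$ must be read as $(j_2+1)(j_2+2)$, which is what their derivation gives.

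**Same column.** Their second case is (2) with $a=b$.

**Different rows and columns.** In our notation, their third and fourth cases both read
$$
\frac{a(a+1)(d-b)(d-b-1)}{d^2(d-1)}+\frac{(d-c)\,a(a+1)\,b}{cd}\left[\frac{b-1}{c-1}-\frac{b+1}{c+1}\right]. \tag{3}
$$
This is false in general. It gives $1/12$ for both $\operatorname{Cov}[F_{42},F_{21}]$ and $\operatorname{Cov}[F_{41},F_{22}]$, although $F_{21}=1$ and $F_{22}=3$ for every tree. Non-constant entries are affected too: $\operatorname{Cov}[F_{62},F_{41}]$ and $\operatorname{Cov}[F_{61},F_{42}]$ both equal $1/18$, whereas (3) gives $2/45$. These two cases must therefore be replaced by part 4 of Theorem 3.

## 4 Discussion

In the backward description, each row of $F$ counts the external branches of a different truncation of the tree, which makes rows awkward to compare. In (1), all rows use the same boxes and the same throws. Higher moments follow in the same way. Expanding a product of the sums (1) and using independence gives
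$$
\mathbb E\Big[\prod_{l=1}^mF_{i_lj_l}\Big]=\sum_{s_1=1}^{j_1+1}\cdots\sum_{s_m=1}^{j_m+1}\ \prod_{k=2}^{n-1}\left(1-\frac{\#\{s_l: j_l<k\le i_l\}}{k}\right),
$$
where the numerator counts distinct labels.

The correction in Section 3.3 does not affect Kingman Fréchet means, which use only $\mathbb E[F]$. It does affect the covariance that should be used in the central limit theorem for sample averages of **F**-matrices. Our argument depends on the uniformity of the planar tree, and we make no claim for Blum–François models with $\beta\ne0$.

## Appendix A. Proof of Theorem 1

The original proof passes through an auxiliary class of matrices. For fully heterochronous trees, Jennings-Shaffer et al. (2025, Theorem 2) recover the adjacency matrix from second differences of $F$. The argument below is a compressed form of that idea, using the list of parents (the functional code of Donaghey, 1975). The difference of two consecutive rows is a step function, and the position of the step is the parent.

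*Proof.* Let $p_k$ be the rank of the parent of node $k$. A ranked tree shape is the same thing as a list $(p_2,\dots,p_{n-1})$ with $1\le p_k<k$ in which no value occurs more than twice: join each $k$ to $p_k$, and add leaves until every ranked node has two daughters. Nodes $1,\dots,j$ emit $2j$ branches, and $F_{ij}$ counts those that do not end at a node of rank at most $i$. Hence
$$
F_{ij}=2j-\#\{k:2\le k\le i,\ p_k\le j\}. \tag{4}
$$

Now let $F$ be any lower triangular integer matrix. Put $F_{i0}=0$, and $\delta_{ij}=F_{i-1,j}-F_{ij}$ for $i\ge2$ and $0\le j<i$. Then $F\in\mathcal F_n$ if and only if

- **(a)** $F_{ii}=i+1$ for all $i$, and $0=\delta_{i0}\le\delta_{i1}\le\dots\le\delta_{i,i-1}=1$ for $i\ge2$;
- **(b)** $0=F_{i0}\le F_{i1}\le\dots\le F_{ii}$ for all $i$.

Indeed, given the diagonal, the subdiagonal constraint says $\delta_{i,i-1}=1$, and constraints 2 and 3 say
$$
F_{i,j-1}\le F_{ij},\qquad 0\le\delta_{ij}\le1,\qquad 0\le\delta_{ij}-\delta_{i,j-1}\le1\qquad(1\le j\le i-2).
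$$
These follow from (a) and (b). Conversely, they give (a), and they give (b) because each row $i\ge2$ ends with $F_{i,i-2}\le F_{i-1,i-2}=i-2<F_{i,i-1}<F_{ii}$.

A non-decreasing integer sequence from $0$ to $1$ jumps exactly once. So the matrices satisfying (a) correspond bijectively to all lists with $1\le p_i<i$, through $\delta_{ij}=\mathbf 1\{p_i\le j\}$. Summing down column $j\ge1$ from the diagonal gives $F_{ij}=j+1-\#\{k\in(j,i]:p_k\le j\}$. This is (4), since each of the $j-1$ indices $k=2,\dots,j$ has $p_k\le j$. Formula (4) also holds for $j=0$, so
$$
F_{ij}-F_{i,j-1}=2-\#\{k:2\le k\le i,\ p_k=j\}\qquad(1\le j\le i).
$$
Thus (b) holds exactly when no value occurs more than twice, that is, when the list is a tree. $\square$

## Appendix B. Proof of Theorem 3

*Proof.* By (1), the first $i$ rows are a function of $U_1,\dots,U_i$ that does not involve $n$. This is part 1.

Each of the $j+1$ indicators in (1) has mean $\prod_{k=j+1}^{i}\frac{k-1}{k}=\frac ji$. This is part 2.

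For part 4, the two entries depend only on the $U_k$ with $k\in(j_1,i_1]$ and $k\in(j_2,i_2]$, respectively. If $b\ge c$, these intervals are disjoint and the entries are independent. If $b<c$, their union is $(a,d]$ and their intersection is $(b,c]$.

In the latter case, $F_{i_1j_1}F_{i_2j_2}$ counts the pairs of labels $s\le j_1+1$ and $t\le j_2+1$ such that $s$ is avoided throughout the first interval and $t$ throughout the second. Any label to be avoided at step $k$ lies in $\{1,\dots,k\}$.

- There are $a+1$ pairs with $s=t$. Each step of $(a,d]$ must avoid one label, which has probability $\prod_{k=a+1}^{d}\frac{k-1}{k}=\frac ad$.
- There are $(a+1)b$ pairs with $s\ne t$. Each step of $(b,c]$ must also avoid a second label, which multiplies this probability by $\prod_{k=b+1}^{c}\frac{k-2}{k-1}=\frac{b-1}{c-1}$.

Summing over the pairs and subtracting the product of the means gives
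$$
\operatorname{Cov}[F_{i_1j_1},F_{i_2j_2}]
=\frac{a(a+1)}{d}\left[1+\frac{b(b-1)}{c-1}-\frac{b(b+1)}{c}\right]
=\frac{a(a+1)}{d}\cdot\frac{(c-b)(c-b-1)}{c(c-1)},
$$
which is (2).

Part 3 is the case $a=b=j$, $c=d=i$ when $j<i$. When $j=i$, the entry is constant. $\square$
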